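# THE DETECTION BOUNDARY FOR BANDEDNESS OF HIGH-DIMENSIONAL COVARIANCE MATRICES WITH UNIT ROOTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Tests for a banded covariance matrix are often evaluated on moving average models. We ask how weak a departure from such a model can be detected from $n$ Gaussian observations of dimension $p$, with unknown marginal scales, when $p/n\to\infty$ and $\log p\le n^{1/10}$. The alternative adds about $s$ coefficients of size $\rho$, with random signs and random out-of-band positions, where $1\ll s\le p^2$. The moving average polynomial is fixed and has no zeros inside the unit circle. If it has none on the circle, the detection boundary is $\rho^2\asymp n^{-1}\log(1+p/s)$. If its zeros on the circle have maximal multiplicity $m\ge1$, the boundary falls to $\rho^2\asymp n^{-2m}\log\{1+p/(s\sqrt n)\}$. In this case the lower bound assumes that the positions avoid a strip of width much larger than $n$ along the diagonal. One test, valid in finite samples, attains both boundaries without knowing $s$, $m$ or the polynomial. For the polynomial $1+z$, it improves on the scale of entrywise tests by a factor $n^{1/2}$ for sparse alternatives and $n^{3/4}$ for dense ones.

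## 1. Introduction

Many procedures in high-dimensional statistics rely on a structural assumption about the covariance matrix $\Sigma$, so it is useful to know which violations of the assumption can be detected. For the simplest structures this is well understood. Cai and Ma (2013) showed that the identity can be tested at Frobenius distance $\sqrt{p/n}$, and no closer, when $p/n$ is bounded. Chen, Qiu and Zhang (2023) studied sparse covariance signals and obtained a sharp boundary, on the scale $\sqrt{(\log p)/n}$, over a range of sparsity levels.

This paper concerns the hypothesis that $\Sigma$ is banded. Cai and Jiang (2011) and Xiao and Wu (2013) tested it with the largest standardized sample covariance outside the band. Qiu and Chen (2012) used an estimate of the out-of-band sum of squares. Building on He, Xu, Wu and Pan (2021), Wang, Xu and Zheng (2022) combined U-statistics for several power sums so as to cover different sparsity levels. They asked whether these statistics reach the optimal detection boundary. All of these tests aggregate individual sample covariances, each with a standard error of order $n^{-1/2}$.

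For mean vectors, dependence is known to make detection easier. Hall and Jin (2010) applied the higher criticism of Donoho and Jin (2004) after transforming the data by the inverse covariance. Kotekal and Gao (2021) found the minimax rates under known equicorrelation. In time series, a moving average root on the unit circle can be estimated unusually fast (Davis and Song, 2011). These results suggest that the entries inside the band may help to test those outside it. However, the band has order $p$ unknown parameters, and the most helpful bands are nearly singular. It is therefore unclear how much of the gain is available from $n\ll p$ observations.

We determine this for a random-sign version of the first simulation design of Wang, Xu and Zheng (2022). We assume Gaussian data and Conditions 1 and 2 below, and obtain four results.

(i) We construct a test from partial correlations within windows of variables. It has level $\alpha$ in finite samples for every nonsingular banded $\Sigma$.

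(ii) The test is consistent against local alternatives above an explicit boundary $\rho_*$. A unit root lowers this boundary by a power of $n$. There is then a polynomially wide range of signal sizes in which the new test has power tending to one, while the known-mean U-statistics of each fixed order behave as under the null.

(iii) Below $\rho_*$, no test has nontrivial power uniformly over the marginal scales. With a unit root, we prove this when the signals avoid a strip along the diagonal, which may contain a vanishing fraction of the positions.

(iv) With a unit root, the lower bound is caused by the scales. It holds when they are known to relative accuracy $n^{-1/2}$, and fails when they are known exactly.

Section 2 presents the test and the theorems. Section 3 applies them to models used in earlier simulations, and Section 4 discusses what remains open. All proofs are in the Supplementary Materials.

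## 2. New Test Method and Its Optimality

Let $\mathbf X$ be a $p\times n$ matrix whose columns are independent $N(0,\Sigma)$ vectors, where $\Sigma=(\sigma_{ij})$ is positive definite. Denote its rows by $X_1,\dots,X_p\in\mathbb R^n$. An unknown mean can be removed by an orthogonal transformation at the cost of one observation. For a given $k$, we test
$$H_{k,0}:\ \sigma_{ij}=0\quad\text{whenever } |i-j|>k .$$

### 2.1 A family of alternatives

Let $\gamma(z)=\sum_{l=0}^k\gamma_lz^l$ be a real polynomial. Let $\Gamma$ be the $p\times(p+k)$ matrix with $\Gamma_{j,j+l}=\gamma_l$ and zeros elsewhere. Then $\Sigma_0=\Gamma\Gamma^{T}$ satisfies $H_{k,0}$.

For an integer $g\ge k$, put $\mathcal S_g=\{(i,j):i\ge1,\ i+g<j\le p\}$ and
$$B=\sum_{l=1}^{S}\epsilon_l\,e_{i_l}e_{j_l}^{T}\in\mathbb R^{p\times(p+k)}.$$
Here $S$ is Poisson with mean $s$, the positions $(i_l,j_l)$ are uniform on $\mathcal S_g$, and the signs $\epsilon_l$ are uniform on $\{-1,1\}$, all independently. The alternative is
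$$\mathbf X=D(\Gamma+\rho B)\mathbf Z, \tag{2.1}$$
where $\mathbf Z$ has independent $N(0,1)$ entries and $D$ is an unknown positive diagonal matrix. We write $\beta(\phi,D)$ for the power of a test $\phi$ under (2.1), averaged over $B$.

Every nonzero $B$ violates $H_{k,0}$. Indeed, if $B_{ij}$ is the last nonzero entry of the last nonzero row, then $\sigma_{ij}=\rho D_{ii}D_{jj}B_{ij}$.

We use two conditions.

*Condition 1.* The bandwidth $k$ and the polynomial $\gamma$ are fixed, $\gamma_0=1$, and $\gamma(z)\ne0$ for $|z|<1$.

*Condition 2.* As $n\to\infty$, we have $p/n\to\infty$ and $s\to\infty$, with $\log p\le n^{1/10}$, $s\le p^2$ and $k\le g\le p/3$.

Up to scale, every nondegenerate stationary $k$-dependent Gaussian sequence has a representation satisfying Condition 1.

Let $m$ be the largest multiplicity of a zero of $\gamma$ on the unit circle, with $m=0$ if there is no such zero. Define
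$$\rho_1^2=\frac1n\log\Big(1+\frac ps\Big),\qquad 
\rho_*^2=\begin{cases}\rho_1^2,& m=0,\\[4pt] \dfrac1{n^{2m}}\log\Big(1+\dfrac p{s\sqrt n}\Big),& m\ge1.\end{cases}$$

### 2.2 An adaptive test and its size under the null hypothesis

Let $H=\lfloor\log_2(n/2)\rfloor$. For $h=0,\dots,H$, put $\ell=2^h$ and form the *windows*
$$I_a=(a-1)(\ell+k)+\{1,\dots,\ell\},\qquad a=1,\dots,N_\ell,$$
taking as many as fit in $[1,p/3]$. The *targets* are the multiples of $k+1$ in $(2p/3,\,p-k]$. Let $M$ be their number.

For each window $I_a$ and target $j$, regress $X_j$ on $\{X_i:i\in I_a\}$ by least squares, without an intercept. Let $P_{aj}$ be the two-sided $t$-test $p$-value of the $\lceil\ell/2\rceil$th regressor. For integers $q\ge1$, set
$$T_{h,q}=\sum_{a,j}\big(\mathbf 1\{P_{aj}\le e^{-q}\}-e^{-q}\big),\qquad 
\Theta_{h,q}=q\,b_h\Big(\frac{6N_\ell Me^{-q}}{\alpha}\Big)^{1/2},$$
where $b_h=1+\min(h,H-h)$. The test $\phi^*$ rejects if $T_{h,q}>\Theta_{h,q}$ for some $(h,q)$.

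This is a weighted higher criticism of partial correlations. It is unchanged when the variables are rescaled, and it uses none of $\gamma,m,s,g,\rho$.

**Theorem 1.** *Let $n\ge2$ and $p\ge6(n+k)$. For every positive definite $\Sigma$ satisfying $H_{k,0}$, the test $\phi^*$ rejects with probability at most $\alpha$.*

### 2.3 Power analysis

**Theorem 2.** *Under Conditions 1 and 2, suppose that $\rho/\rho_*\to\infty$ and $\rho\le n^{1/20}\rho_1$. Then $\inf_D\beta(\phi^*,D)\to1$.*

The upper restriction on $\rho$ keeps the alternative local. The permitted range still extends beyond the usual scale $\rho_1$.

**Remark 1.** When $m\ge1$, the middle variable of a window can be interpolated from the others with error variance of order $\ell^{-(2m-1)}$. A fixed fraction of the interpolation weights are of order one. A signal at any of those places therefore enters the residual at full strength, while the noise nearly cancels. This is the innovation idea of Hall and Jin (2010). The $t$-test makes it usable with unknown weights and with $\ell$ of order $n$.

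### 2.4 A matching lower bound

Least squares cannot use windows longer than $n$. The next theorem shows that no other method can do better in order, even if it knows $\gamma$.

**Theorem 3.** *Assume Conditions 1 and 2. If $m\ge1$, assume also that $g/n\to\infty$. Let $\phi$ be any sequence of level $\alpha$ tests of $H_{k,0}$, possibly depending on $\gamma,s,g,\rho$. If $\rho/\rho_*\to0$, then*
$$\limsup_{n\to\infty}\ \inf_{D:\ \max_j|D_{jj}-1|\le n^{-1/2}}\beta(\phi,D)\le\alpha .$$

For example, $g=\lfloor\sqrt{np}\rfloor$ retains a fraction $1-o(1)$ of the out-of-band positions. For this choice, Theorems 2 and 3 identify $\rho_*$ as the detection boundary at every sparsity level in Condition 2.

The infimum over $D$ cannot be dropped.

**Proposition 1.** *Assume Conditions 1 and 2, with $m\ge1$. There are level $\alpha$ tests $\phi$, depending on $\gamma$, and a sequence $\rho=o(\rho_*)$ such that $\beta(\phi,I)\to1$.*

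**Remark 2.** The scales are incidental parameters in the sense of Neyman and Scott (1948). A signal shifts one row of $\mathbf X$ by a vector in $\mathbb R^n$, whereas a change of scale moves a row in only one direction. A sufficiently large multiple of $n$ scales can together absorb the shift. Lemmas S3 and S4 make this precise.

### 2.5 Comparison with the U-statistics

With the mean known, the statistic of order $a$ in Wang, Xu and Zheng (2022) is
$$\tilde{\mathcal U}_a(\mathbf X)=\frac{(n-a)!}{n!}\sum_{|i-j|>k}\ \sum_{l_1,\dots,l_a\ \text{distinct}}\ \prod_{r=1}^aX_{il_r}X_{jl_r}.$$

**Proposition 2.** *Assume Conditions 1 and 2, $D=I$, and $\rho\le\rho_1/\log^2p$. For each fixed $a\ge1$,*
$$\tilde{\mathcal U}_a(\mathbf X)-\tilde{\mathcal U}_a(\Gamma\mathbf Z)=o_P(pn^{-a/2}).$$
*If all $\gamma_l\ge0$, the standard deviation of $\tilde{\mathcal U}_a(\Gamma\mathbf Z)$ is of order $pn^{-a/2}$.*

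For such $\gamma$, any fixed collection of the standardized statistics has the same limit law as under the null. Minimum and Fisher combinations of them therefore gain no power. When $m\ge1$, we have $\rho_1/\rho_*\ge n^{m-1/2}$, while $\log^2p\le n^{1/5}$. Hence Theorem 2 and Proposition 2 apply together over a polynomially wide range of $\rho$. For these alternatives, the known-mean statistics do not attain the optimal boundary.

## 3. Examples

Qiu and Chen (2012) simulate from $1+z$, $1+z+z^2$ and $1+z+z^2+z^3$, among other polynomials. All three have $m=1$.

We read the settings of Wang, Xu and Zheng (2022) with the same convention $\gamma_0=1$. Their Setting 2 has $\gamma(z)=1+0.8z+0.6z^2$, so $m=0$. Their Setting 1 has $\gamma(z)=1+z$, so $m=1$, and it adds coefficients of size $\rho$ at random out-of-band positions. Model (2.1) with $g=1$ and $D=I$ differs from Setting 1 in its random signs, its Poisson sampling, and one boundary column. For $m=1$, the orders are as follows, where $\delta\in(0,1)$ is fixed.

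| Sparsity | Entrywise scale $\rho_1$ | Boundary $\rho_*$ | Ratio |
|---|---|---|---|
| $s\le(p/\sqrt n)^{1-\delta}$ | $n^{-1/2}\sqrt{\log p}$ | $n^{-1}\sqrt{\log p}$ | $n^{1/2}$ |
| $s\ge p$ | $n^{-1/2}\sqrt{p/s}$ | $n^{-5/4}\sqrt{p/s}$ | $n^{3/4}$ |

For general $m\ge1$ and $s\ge p$, the total signal energy at the boundary is $s\rho_*^2\asymp p/n^{2m+1/2}$, instead of $p/n$. The polynomials $(1+z)^k$ show that the exponent of the improvement can grow linearly in the bandwidth.

## 4. Discussion

The difficulty of testing bandedness depends on the entries inside the band, through the zeros of their spectral density. Without a zero, the usual scale $\rho_1$ cannot be improved against the alternatives (2.1). With a zero, it can be improved by a power of $n$, and the unknown marginal scales determine that power.

The results concern Gaussian data and power averaged over random positions and signs. They give rates rather than sharp constants. The Chebyshev calibration of $\phi^*$ is conservative, and we make no claim about its power in small samples. Finally, Theorem 2 allows $g=k$, but for $m\ge1$ we have proved Theorem 3 only when $g/n\to\infty$.

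## Supplementary Materials

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The positive constants $c,C$ depend only on $k,\gamma,\alpha$ and may change between occurrences. Outside Section S1, $n$ is sufficiently large. Auxiliary notation is local to each proof.

We use two standard facts. First, partial fractions and Condition 1 give
$$1/\gamma(z)=\sum_{l\ge0}\psi_lz^l,\qquad|\psi_l|\le C(1+l)^{m-1}\quad(m\ge1). \tag{S.1}$$
Second, let $A_l$ be fixed $d_1\times d_2$ matrices and $\epsilon_l$ independent uniform signs. Tropp (2012, Theorem 1.5) gives
$$P\Big(\Big\|\sum\epsilon_lA_l\Big\|\ge x\Big)\le(d_1+d_2)e^{-x^2/(2v)},\qquad v=\max\Big(\Big\|\sum A_lA_l^T\Big\|,\Big\|\sum A_l^TA_l\Big\|\Big). \tag{S.2}$$

### S1. Proof of Theorem 1

Fix $h$. Under $H_{k,0}$, the windows and targets are mutually independent. The law of each is invariant under orthogonal transformations of $\mathbb R^n$.

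Given window $a$, the variable $P_{aj}$ is uniform, by the theory of the $t$-test. It is also uniform given $X_j$: by invariance, its conditional law depends on neither the direction nor the length of $X_j$.

Two distinct $p$-values share at most one window or one target. Conditioning on the shared object shows that they are independent. Thus $T_{h,q}$ has mean zero and variance at most $N_\ell Me^{-q}$. Chebyshev's inequality bounds the size by
$$\frac\alpha6\sum_{h,q}(qb_h)^{-2}\le\frac\alpha6\cdot2\Big(\frac{\pi^2}6\Big)^2<\alpha.\qquad\square$$

### S2. Two lemmas for the power analysis

Let $\Sigma_\ell$ be the leading $\ell\times\ell$ block of $\Sigma_0$. Put $\Omega=\Sigma_\ell^{-1}$, $i_0=\lceil\ell/2\rceil$ and $u=\Omega e_{i_0}/\Omega_{i_0i_0}^{1/2}$.

**Lemma S1.** *Suppose that $m\ge1$ or $\ell=1$. Then $u_i^2\le\Omega_{ii}\le C\ell^{2m-1}$ for all $i$, and $|u|^2\ge c\ell^{2m}$. Consequently $u_i^2\ge c\ell^{2m-1}$ for at least $c\ell$ indices $i$.*

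*Proof.* The case $\ell=1$ is immediate, so let $m\ge1$. Extend $v\in\mathbb C^\ell$ by zeros. Then $v^*\Sigma_\ell v=|\gamma*v|^2$ and
$$\Omega_{ii}=\sup_{v\ne0}|v_i|^2/|\gamma*v|^2.$$
Since $v_i=\sum_{t=1}^i\psi_{i-t}(\gamma*v)_t$, (S.1) gives $\Omega_{ii}\le C\ell^{2m-1}$. Also $u^T\Sigma_\ell u=1$, so $u_i^2\le\Omega_{ii}$.

Let $\theta$ be a zero of multiplicity $m$ with $|\theta|=1$. Fix a smooth function $\chi$ supported in $(-1/4,1/4)$ with $\chi(0)=1$, and take $v_j=\theta^{-j}\chi((j-i_0)/\ell)$. We have $\sum_l\gamma_l\theta^ll^r=0$ for $0\le r<m$. Taylor's formula therefore gives $|(\gamma*v)_t|\le C\ell^{-m}$. Hence $u_{i_0}^2=\Omega_{i_0i_0}\ge c\ell^{2m-1}$.

For every $\lambda>0$, Fourier inversion and the Cauchy–Schwarz inequality give
$$u_{i_0}^2\le(1+\lambda|u|^2)\int_{-\pi}^\pi\frac{dx/(2\pi)}{|\gamma(e^{\mathrm ix})|^2+\lambda}\le C(1+\lambda|u|^2)\lambda^{-1+1/(2m)}.$$
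With $\lambda=|u|^{-2}$, this yields $\ell^{2m-1}\le C|u|^{(2m-1)/m}$, as required. $\square$

The next lemma is a standard consequence of the Wiener chaos expansion. Its second part is the spectral gap of the Gaussian Gibbs sampler (see Amit, 1991).

**Lemma S2.** *Let $G=(G_1,\dots,G_R)$ be a Gaussian vector in blocks, whose covariance $\mathsf C$ has spectrum in $[1/2,2]$. For square-integrable functions $f_b$ and $F$,*
$$\text{(a)}\ \ \operatorname{var}\sum_bf_b(G_b)\le4\sum_b\operatorname{var}f_b(G_b),\qquad\text{(b)}\ \ \operatorname{var}F(G)\le4\sum_b\mathrm E\operatorname{var}(F\mid G_{-b}).$$

*Proof.* Center $G$. In the Hilbert space of linear forms $x^TG$, let $\Pi_b$ and $\Pi_{-b}$ be the projections onto the spans of $G_b$ and $G_{-b}$. We have
$$\sum_b(\mathsf Cx)_b^T\mathsf C_{bb}^{-1}(\mathsf Cx)_b\le4x^T\mathsf Cx,\qquad\sum_bx_b^T\{(\mathsf C^{-1})_{bb}\}^{-1}x_b\ge\tfrac14x^T\mathsf Cx.$$
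That is, $\sum\Pi_b\preceq4I$ and $\sum(I-\Pi_{-b})\succeq I/4$.

On the $r$th chaos, the conditional expectation corresponding to a projection $\Pi$ acts as $\Pi^{\otimes r}$, and $\Pi^{\otimes r}\preceq\Pi\otimes I$. This proves (b). It also proves $\sum_b\operatorname{var}\mathrm E(F\mid G_b)\le4\operatorname{var}F$. For $F=\sum f_b$, we have $\operatorname{var}F=\sum_b\operatorname{cov}\{f_b,\mathrm E(F\mid G_b)\}$, and the Cauchy–Schwarz inequality gives (a). $\square$

### S3. Proof of Theorem 2

By scale invariance, take $D=I$.

**Step 1: the window length.** Put
$$y_\ell=\frac p{s\sqrt\ell},\qquad\rho_\ell^2=\frac{\log(1+y_\ell)}{n\ell^{2m-1}},\qquad K=\frac{\rho^2}{\rho_\ell^2}.$$
If $m=0$, take $\ell=1$. If $m\ge1$, take the largest $\ell=2^h\le2^H$ for which $K\le n^{1/10}$. Such a length exists because $\ell=1$ qualifies.

If $m=0$ or $h=H$, then $\rho_\ell\asymp\rho_*$ and $b_h=1$. Otherwise $K\ge cn^{1/10}$, because $\rho_{2\ell}\ge c\rho_\ell$. In all cases $K/b_h\to\infty$.

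Write $y=y_\ell$, $N=N_\ell$, and
$$t=n\rho^2\ell^{2m-1}=K\log(1+y),\qquad\sigma=s\min(1,t).$$
Then $N\asymp p/\ell\to\infty$, $M\asymp p$, and
$$t\le2n^{1/5},\qquad ts\ell/p\le K\sqrt\ell\le n^{3/5},\qquad\sigma\ge c\min(s,p/\sqrt\ell)\to\infty. \tag{S.3}$$

**Step 2: whitening.** Multiply each window by $W=\Sigma_\ell^{-1/2}$, and divide each target by $|\gamma|=(\sum\gamma_l^2)^{1/2}$. The stacked result has the form $(A+E)\mathbf Z$, where $A$ comes from $\Gamma$, $E$ comes from $\rho B$, and $AA^T=I$.

The matrix $E$ is a signed sum of rank-one matrices. By Lemma S1, each has squared norm at most $Ct/n$. The largest number of signals in a window, a target row or a column is $O_P(s\ell/p+\log p)$. The two variance matrices in (S.2) are block diagonal and diagonal, respectively. Thus $\eta=\|E\|$ satisfies
$$\eta^2=O_P\Big\{\frac{t\log p}n\Big(\frac{s\ell}p+\log p\Big)\Big\}=O_P(n^{-3/10}).$$
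Moreover $\mathrm E\|E\|_F^2\le Cts/n$. Therefore
$$\eta^2(1+t)=o_P(1),\qquad n\eta^2\|E\|_F^2=o_P(\sigma). \tag{S.4}$$
We work on the event $\eta\le1/6$. There $\mathsf C=(A+E)(A+E)^T$ satisfies $\|\mathsf C-I\|\le3\eta\le1/2$.

**Step 3: the partial correlations.** Given $B$, let $\varrho_{aj}$ be the population partial correlation tested by $P_{aj}$. Put $\kappa_{aj}=\varrho_{aj}^2/(1-\varrho_{aj}^2)$.

Let $c_{aj}$ be the block of $\mathsf C$ for window $a$ and target $j$. Since $A_aA_j^T=A_aE_j^T=0$, we have $c_{aj}=E_aA_j^T+E_aE_j^T$. With $\bar u=We_{i_0}/|We_{i_0}|$, the formula for a regression coefficient gives
$$\sqrt{\kappa_{aj}}=\frac{|\bar u^T\mathsf C_{aa}^{-1}c_{aj}|}{\{(\bar u^T\mathsf C_{aa}^{-1}\bar u)(\mathsf C_{jj}-c_{aj}^T\mathsf C_{aa}^{-1}c_{aj})\}^{1/2}}=|\bar u^Tc_{aj}|+O(\eta|c_{aj}|).$$
Now $\sum|E_aA_j^T|^2\le\|E\|_F^2$ and $\sum|E_aE_j^T|^2\le\eta^2\|E\|_F^2$. By (S.4),
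$$\sqrt{n\kappa_{aj}}=|\xi_{aj}|+r_{aj},\qquad\sum_{a,j}r_{aj}^2=o_P(\sigma), \tag{S.5}$$
where
$$\xi_{aj}=\sqrt n\,\bar u^TE_aA_j^T=\frac{\sqrt n\rho}{|\gamma|}\sum_{i=1}^\ell\sum_{l=0}^ku_i\gamma_lB_{(a-1)(\ell+k)+i,\ j+l}.$$

The cells $I_a\times\{j,\dots,j+k\}$ are disjoint subsets of $\mathcal S_g$. Hence the $\xi_{aj}$ are i.i.d. symmetric compound Poisson variables. The expected number of signals in a cell is $\Lambda\asymp s/(NM)$, and $t\Lambda\to0$ by (S.3). Lemma S1 gives
$$\mathrm E\xi_{aj}^2\asymp t\Lambda,\qquad\mathrm E\xi_{aj}^4\le Ct^2(\Lambda+\Lambda^2),\qquad P(\xi_{aj}^2\ge c_*t)\ge c\Lambda e^{-\Lambda} \tag{S.6}$$
for some $c_*>0$. For the last bound, consider a cell with exactly one signal, lying in column $j$ and in a row where $u_i^2\ge c\ell^{2m-1}$. We also have $\mathrm E\min(1,\xi_{aj}^2)\le C\Lambda\min(1,t)$.

**Step 4: a single $t$-test.** Condition on $B$, and put $f_{aj}=\mathbf 1\{P_{aj}\le e^{-q}\}-e^{-q}$. Given the window, the squared $t$-statistic has the noncentral $F_{1,n-\ell}$ law. Its noncentrality $\lambda$ is distributed as $\kappa_{aj}\chi^2_{n-\ell+1}$. Partial correlation is symmetric in its two variables, so the same holds given the target and the other $\ell-1$ regressors.

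A noncentral $\chi^2_1$ variable is distributed as $\chi^2_{1+2J}$, with $J$ Poisson of mean $\lambda/2$. The conditional mean of $f_{aj}$ therefore lies in $[0,1-e^{-\lambda/2}]$. For $q=1$, it is at least $c(1-e^{-\lambda/2})$.

Put $\delta_{aj}=\min(1,n\kappa_{aj})$. We obtain three facts.

(A) The conditional means of $f_{aj}$ given window $a$, and given target $j$, are nonnegative and have $L^2$ norm at most $\delta_{aj}$.

(B) If $q=1$, then $\mathrm Ef_{aj}\ge c\delta_{aj}$.

(C) There is a constant $C_*$ such that $\mathrm Ef_{aj}\ge1/2$ whenever $q\le\sqrt n$ and $n\kappa_{aj}\ge C_*q$.

For (C), note that the central tail at $x$ is at most $2e^{-x/4}+e^{-(n-\ell)/16}$, so the critical value is at most $Cq$. Meanwhile $\lambda\ge n\kappa_{aj}/4$ with probability tending to one. For large $C_*$, the rejection probability thus exceeds $0.9$.

**Step 5: the mean.** Let $t_0=\max(1,4C_*/c_*)$ and $q=\max(1,\lfloor t/t_0\rfloor)$. Put $\mu=\mathrm E(T_{h,q}\mid B)$. We claim that $\mu\ge c\sigma$ with probability tending to one.

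Suppose $t\ge t_0$. Then $\Lambda\to0$. By (S.6), with probability tending to one, at least $cs$ cells have $\xi_{aj}^2\ge c_*t$. By (S.5), all but $o_P(s)$ of these have $n\kappa_{aj}\ge c_*t/4\ge C_*q$. The claim follows from (A) and (C).

Suppose $t<t_0$. Then $q=1$, and (S.6) gives $\mathrm E\xi^4\le C\,\mathrm E\xi^2$. For a large constant $R$,
$$\mathrm E\min(1,\xi^2)\ge R^{-1}(\mathrm E\xi^2-\mathrm E\xi^4/R)\ge ct\Lambda.$$
Independence gives $\sum\min(1,\xi_{aj}^2)\ge c\sigma$ with probability tending to one. Since $\delta_{aj}\ge\frac12\min(1,\xi_{aj}^2)-r_{aj}^2$, the claim follows from (B) and (S.5).

We next compare $\sigma$ with the threshold. Put $c'=1/(4t_0)$. We have $\sqrt{NM}\le Csy$ and $qe^{-q/2}\le Ce^{-c't}$. Hence, by Bernoulli's inequality,
$$\frac\sigma{\Theta_{h,q}}\ge c\,\frac{\min(1,t)e^{c't}}{b_hy}\ge c\,\frac{(1+y)^{c'K}-1}{b_hy}\ge\frac{cc'K}{b_h}\to\infty. \tag{S.7}$$

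**Step 6: the variance.** Given $B$, apply Lemma S2(b) with the whitened windows and targets as blocks:
$$\operatorname{var}T_{h,q}\le4\sum_a\operatorname{var}\sum_jf_{aj}+4\sum_j\operatorname{var}\sum_af_{aj}.$$
Conditioning on one block leaves the spectrum of the remaining covariance in $[1/2,2]$. Lemma S2(a) and (A) therefore give
$$\operatorname{var}\sum_jf_{aj}\le4\sum_j\operatorname{var}f_{aj}+\Big(\sum_j\delta_{aj}\Big)^2,$$
and likewise for sums over $a$. Also $\sum_{a,j}\operatorname{var}f_{aj}\le NMe^{-q}+\mu$, and $NMe^{-q}=o(\sigma^2)$ by (S.7).

Next, $\delta_{aj}\le2\min(1,\xi_{aj}^2)+2r_{aj}^2$. The terms $r_{aj}^2$ contribute $o_P(\sigma^2)$ by (S.5). For the other terms, independence gives
$$\mathrm E\sum_a\Big\{\sum_j\min(1,\xi_{aj}^2)\Big\}^2\le C(\sigma+\sigma^2/N)=o(\sigma^2).$$
The same bound holds with $a$ and $j$ exchanged and $M$ in place of $N$.

Thus $\operatorname{var}(T_{h,q}\mid B)\le C\mu+o_P(\sigma^2)$. By Step 5 and Chebyshev's inequality, $P(T_{h,q}>\Theta_{h,q})\to1$. $\square$

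### S4. Two lemmas on unknown scales

Factor $\gamma=\gamma^{(1)}\gamma^{(2)}$ into real polynomials with constant term one. The factor $\gamma^{(1)}$, of degree $d$, contains exactly the zeros on the unit circle. Correspondingly $\Gamma=\Gamma_1\Gamma_2$, where $\Gamma_1$ is $p\times(p+k)$, $\Gamma_2$ is square, and both are upper triangular Toeplitz matrices. The coefficients of $1/\gamma^{(2)}$ are absolutely summable, so $\Gamma_2\Gamma_2^T\succeq c_1^2I$ for a constant $c_1>0$.

For a block of $L$ rows, let $\Gamma^\circ$ be the submatrix of $\Gamma_1$ with rows $1,\dots,L$ and columns $d+1,\dots,L$. Let $\zeta^\circ$ have independent $N(0,I_n)$ rows $\zeta_{d+1},\dots,\zeta_L$. For a fixed $w\in\mathbb R^{L\times n}$, put
$$Y=w+c_1\Gamma^\circ\zeta^\circ.$$
Both lemmas assume $m\ge1$, and their constants may also depend on $C_1$.

**Lemma S3.** *For every $C_1$, the following holds for all sufficiently large $C_0$. If $L\ge C_0n$ and $\|w\|\le C_1\sqrt L$, then with probability at least $1-e^{-cn}$, every $U\in\mathbb R^{L\times n}$ satisfies*
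$$\max_i|U_i|^2\le C\Big\{L^{2m-1}\|\Gamma^{\circ T}U\|_F^2+\frac1L\sum_j\langle Y_j,U_j\rangle^2\Big\}.$$

*Proof.* Except with probability $e^{-cL}$, we have $\|Y\|\le C\sqrt L$. For any conformable matrices $\Psi$ and $F$, we have $|\langle Y_j,(\Psi F)_j\rangle|\le|\Psi_j|\,|FY_j|$. On the event above, it follows that
$$\sum_j\langle Y_j,(\Psi F)_j\rangle^2\le CL\max_j|\Psi_j|^2\,\|F\|_F^2. \tag{S.8}$$

The kernel $\mathcal V$ of $\Gamma^{\circ T}$ has dimension $d$. Its complexification has the basis $L^{-1/2}(j/L)^r\theta^{-j}$, where $\theta$ is a zero of $\gamma^{(1)}$ and $r$ is less than its multiplicity. As $L\to\infty$, the Gram matrix of this basis converges to a direct sum of Hilbert matrices, which is positive definite. Hence the orthogonal projection $\Pi$ onto $\mathcal V$ satisfies $\Pi_{jj}\le C/L$.

Let $\mathcal V^n$ be the space of $L\times n$ matrices with columns in $\mathcal V$. Every $V\in\mathcal V^n$ satisfies $|V_j|^2\le C\|V\|_F^2/L$.

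Fix $V\in\mathcal V^n$ with $\|V\|_F^2=L$. For $j>d$, the row $Y_j$ equals $c_1\zeta_j$ plus a function of later rows of $\zeta^\circ$. A normal variable $\xi$ with variance $v$ satisfies $\mathrm Ee^{-\xi^2}\le(1+2v)^{-1/2}$, whatever its mean. Integrating out $\zeta_{d+1},\zeta_{d+2},\dots$ in turn gives
$$\mathrm E\exp\Big(-\sum_j\langle Y_j,V_j\rangle^2\Big)\le\prod_{j>d}(1+2c_1^2|V_j|^2)^{-1/2}\le e^{-2cL}.$$
Thus $\sum_j\langle Y_j,V_j\rangle^2\ge cL$, except with probability $e^{-cL}$.

By (S.8) with $\Psi=\Pi$, the linear map $V\mapsto(\langle Y_j,V_j\rangle)_j$ has bounded norm on $\mathcal V^n$. This space has dimension $dn$, so its unit sphere has a net of any fixed small mesh with at most $e^{Cn}$ points. None of these constants depends on $C_0$. For large $C_0$, a union bound shows that, with the required probability,
$$\sum_j\langle Y_j,V_j\rangle^2\ge c\|V\|_F^2\qquad\text{for all }V\in\mathcal V^n.$$

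Given $U$, put $F=\Gamma^{\circ T}U$ and $R_j=\sum_{t=d+1}^j\psi_{j-t}F_t$, where the $\psi_l$ are the coefficients of $1/\gamma^{(1)}$. Then $V=U-R\in\mathcal V^n$. By (S.1) applied to $\gamma^{(1)}$, and by (S.8),
$$|R_i|^2\le CL^{2m-1}\|F\|_F^2,\qquad\sum_j\langle Y_j,R_j\rangle^2\le CL^{2m}\|F\|_F^2.$$
Finally, $|V_i|^2\le CL^{-1}\sum_j\langle Y_j,U_j-R_j\rangle^2$. Combining these bounds proves the lemma. $\square$

We now choose a prior for the scales. Put $\tau=1/(16\sqrt{nL})$, and let $\varphi_A$ denote the centered normal density with covariance $A$. Let $r_1,\dots,r_L$ be independent with density
$$\pi(r)=z^{-1}r^{-n}\varphi_{\tau^2}(r-1)\,\mathbf 1\{1/2\le r\le3/2\},$$
where $z$ is the normalizing constant. The factor $r^{-n}$ will cancel a Jacobian. Jensen's inequality gives $z\ge1/2$. On the support we have $r^{-n}\le e^{2n|r-1|}$, and $n\tau\le1$. Hence
$$P(|r_j-1|>\tau\sqrt n)\le e^{-cn}. \tag{S.9}$$

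Let $Q_w$ be the law of $\operatorname{diag}(r)^{-1}Y$. The squared Hellinger distance between laws with densities $f_1,f_2$ is $\mathsf H^2=\int(\sqrt{f_1}-\sqrt{f_2})^2$.

**Lemma S4.** *For every $C_1$ there are constants $C_0,C_2\ge1$ with the following property. Let $C_0n\le L\le2C_0n$, $\|w\|\le C_1\sqrt L$, $\omega=C_2n^{2m-1}$ and $t\le\sqrt n$. Let $\nu_1,\nu_2$ be symmetric probability measures on $\{v\in\mathbb R^n:\omega|v|^2\le t\}$, and put $\nu=\nu_1-\nu_2$. Then for every row $i$,*
$$\mathsf H^2\Big(\int Q_{w+e_iv^T}\,d\nu_1,\int Q_{w+e_iv^T}\,d\nu_2\Big)\le3e^{t/2}\iint e^{\omega v^Tv'}d\nu(v)\,d\nu(v')+Ce^{-cn}. \tag{S.10}$$

*Proof.* Add independent $N(0,\varepsilon)$ noise to the entries of $Y$, where $0<\varepsilon\le1$. Its covariance operator $\mathsf S$ is then nonsingular. All bounds below are uniform in $\varepsilon$. The Hellinger distance is lower semicontinuous under weak convergence, so we may let $\varepsilon\downarrow0$ at the end.

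Write $w_v=w+e_iv^T$. The density of $Q_{w_v}$ at $x\in\mathbb R^{L\times n}$ is
$$q_v(x)=z^{-L}\int_{[1/2,3/2]^L}\varphi_{\tau^2I}(r-\mathbf 1)\,\varphi_{\mathsf S}(\operatorname{diag}(r)x-w_v)\,dr.$$
Extending the integral to $\mathbb R^L$ gives a Gaussian convolution:
$$q_v(x)\le\tilde q_v(x):=z^{-L}\varphi_{\mathsf M(x)}(x-w_v),\qquad\langle U,\mathsf M(x)U\rangle=\langle U,\mathsf SU\rangle+\tau^2\sum_j\langle x_j,U_j\rangle^2.$$
Write $\|U\|_x^2=\langle U,\mathsf M(x)^{-1}U\rangle$. Completing the square also gives
$$\|x-w_v\|_x^2=\min_{r\in\mathbb R^L}\big\{\tau^{-2}|r-\mathbf 1|^2+\|\mathsf S^{-1/2}(\operatorname{diag}(r)x-w_v)\|_F^2\big\}. \tag{S.11}$$

Let $\mathsf K(x)$ be the $n\times n$ diagonal block of $\mathsf M(x)^{-1}$ belonging to row $i$. Define
$$\mathcal G=\{x:\ \mathsf K(x)\preceq\omega I,\ \ \|x-w\|_x\le2\sqrt{nL}\}.$$
We claim that, uniformly over $\omega|v|^2\le4t$,
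$$\int|q_v-\tilde q_v\mathbf 1_{\mathcal G}|\le Ce^{-cn}. \tag{S.12}$$

We first show that $Q_{w_v}(\mathcal G^c)\le Ce^{-cn}$. The condition $\mathsf K(x)\preceq\omega I$ is equivalent to $|U_i|^2\le\omega\langle U,\mathsf M(x)U\rangle$ for all $U$. Absorb $e_iv^T$ and the added noise into $w$. Except with probability $e^{-cn}$, this increases its norm by at most $4\sqrt L$. Apply Lemma S3 with $C_1+4$. Since $Y_j=r_jx_j$, $r_j\le3/2$ and $L^{-1}=256n\tau^2$, the condition holds for a large enough $C_2$.

For the second condition in $\mathcal G$, insert the true $r$ in (S.11). By (S.9) and a $\chi^2_{nL}$ tail bound, $\|x-w_v\|_x^2\le3nL$ except with probability $Ce^{-cn}$. Moreover $\|e_iv^T\|_x\le2\sqrt t$ when $\mathsf K(x)\preceq\omega I$. The triangle inequality gives the second condition.

Now fix $x\in\mathcal G$. The ratio $q_v(x)/\tilde q_v(x)$ is the probability of $[1/2,3/2]^L$ under a normal law. This law has covariance at most $\tau^2I$, and its mean $\hat r$ is the minimizer in (S.11). Therefore
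$$|\hat r-\mathbf 1|\le\tau\|x-w_v\|_x\le\tau(2\sqrt{nL}+2\sqrt t)\le1/4.$$
The ratio is thus at least $1-2Le^{-1/(32\tau^2)}$. This proves (S.12).

For fixed $x$, the function $\log\tilde q_v(x)$ is quadratic in $v$ with Hessian $-\mathsf K(x)$. Hence, on $\mathcal G$,
$$\frac{\tilde q_v+\tilde q_{-v}}2\ge e^{-\omega|v|^2/2}\tilde q_0,\qquad\frac{\tilde q_v\tilde q_{v'}}{\tilde q_0}=\tilde q_{v+v'}\,e^{v^T\mathsf Kv'}.$$
By (S.12), the first relation and the symmetry of $\nu_2$, the left side of (S.10) is at most
$$3e^{t/2}\int_{\mathcal G}\iint\frac{\tilde q_v\tilde q_{v'}}{\tilde q_0}\,d\nu(v)\,d\nu(v')\,dx+Ce^{-cn}.$$

On $\mathcal G$, the kernel $e^{v^T(\omega I-\mathsf K)v'}-1$ is positive semidefinite, as its power series shows. The inner double integral is therefore at most
$$\iint\frac{\tilde q_v\tilde q_{v'}}{\tilde q_0}e^{v^T(\omega I-\mathsf K)v'}d\nu\,d\nu=\iint\tilde q_{v+v'}\,e^{\omega v^Tv'}d\nu\,d\nu.$$
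By (S.12), $\int_{\mathcal G}\tilde q_{v+v'}=1+O(e^{-cn})$. The resulting error is $O(e^{3t/2-cn})$, and $t\le\sqrt n$. This proves (S.10). $\square$

When $m=0$, take instead $L=1$, $r=1$ and $\omega=c_1^{-2}$. Then $Q_w=N(w,c_1^2I)$. The last two paragraphs of the proof apply with $\tilde q_v=q_v$ and $\mathcal G=\mathbb R^n$. Thus (S.10) holds for every $w$.

### S5. Proof of Theorem 3

**Step 1: two mixtures.** If $m\ge1$, partition $\{1,\dots,p\}$ into intervals, called blocks, with lengths in $[C_0n,2C_0n]$. Here $C_0$ is an integer supplied by Lemma S4 for the constant $C_1$ of Step 3. Draw $D_{jj}=1/r_j$ independently from the prior of Section S4. If $m=0$, use blocks of length one and $D=I$.

Let $P$ be the resulting mixture of (2.1), that is, the law of
$$D\Big(\Gamma\mathbf Z+\sum_le_{i_l}v_l^T\Big),\qquad v_l=\epsilon_l\rho Z_{j_l}.$$
Define $Q$ by replacing each $v_l$ with a fresh $N(0,\rho^2I_n)$ vector. Given $D$, $S$ and the rows $i_l$, the data under $Q$ are Gaussian with the banded covariance $D(\Sigma_0+\rho^2\sum_le_{i_l}e_{i_l}^T)D$. Hence $Q\phi\le\alpha$.

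By (S.9), $\max_j|D_{jj}-1|\le n^{-1/2}$ with prior probability tending to one. It therefore suffices to prove that the total variation distance between $P$ and $Q$ tends to zero.

In both models, set $v_l$ to zero if $|v_l|^2>4n\rho^2$. This changes the laws by at most $se^{-cn}=o(1)$. Put $t=4n\rho^2\omega$. Let $y=p/(s\sqrt n)$ if $m\ge1$, and $y=p/s$ if $m=0$. The assumption on $\rho$ says that
$$t=\delta\log(1+y)\quad\text{with }\delta\to0.$$
In particular, $t\le\sqrt n$.

**Step 2: revealing side information.** Write $\Gamma_2\mathbf Z=c_1\zeta+\zeta'$, where $\zeta$ has independent standard normal entries and $\zeta'$ is an independent Gaussian matrix. For a block $I=\{b+1,\dots,b+L\}$, call the rows $\zeta_{b+d+1},\dots,\zeta_{b+L}$ its *private noise*. They enter $\Gamma\mathbf Z$ only in the rows $I$.

Reveal $\mathcal R$, consisting of $\zeta'$, the nonprivate rows of $\zeta$, the number $S$ and the rows $i_l$. It has the same law in both models.

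Let $\mathcal F_I$ be generated by $\mathcal R$ and by the private noise, scales, signs and signal columns of all blocks with indices larger than those of $I$. Under $P$, the data in those blocks are $\mathcal F_I$-measurable. Since $\Gamma_2^{-1}$ is upper triangular, $Z_j$ is $\mathcal F_I$-measurable for every $j>b+L$. This includes every $j$ with $(i,j)\in\mathcal S_g$ and $i\in I$. The assumption $g/n\to\infty$ is used only here.

Under $P$, the law of block $I$ given $\mathcal F_I$ is a mixture $P_I$ of the laws $Q_w$, with
$$w=w_0+\sum_{l:\,i_l\in I}e_{i_l}v_l^T.$$
The matrix $w_0$ is $\mathcal R$-measurable. The $v_l$ are conditionally independent with laws $\hat\nu_{i_l}$, where $\hat\nu_i$ is the symmetrized empirical law of the $M_i=p-i-g$ truncated vectors $\rho Z_j$, $i+g<j\le p$.

Under $Q$, the blocks are independent given $\mathcal R$. The law $Q_I$ of block $I$ is the same mixture, with every $\hat\nu_i$ replaced by its expectation $\bar\nu$.

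**Step 3: replacing one signal at a time.** Let $s_I$ be the number of signals in block $I$. Pass from $P_I$ to $Q_I$ by changing the laws of the $v_l$ one at a time. Let $h_l$ be the Hellinger distance incurred at the $l$th change. By joint convexity of $\mathsf H^2$, we can bound $h_l^2$ by fixing the other vectors and then averaging over them. They form a background matrix
$$w^{(l)}=w_0+\sum_{l'\ne l:\ i_{l'}\in I}e_{i_{l'}}v_{l'}^T.$$

For $m\ge1$, we must check the norm condition in Lemma S4. Let $\mathcal A$ be the event that $n\rho^2s_I\le1$ for all $I$. We have $\max_Is_I=O_P(sn/p+\log p)$ and $n\rho^2\le n^{-1}\log(1+y)$, so $P(\mathcal A)\to1$.

Condition on $S$ and the rows $i_l$, on the event $\mathcal A$. The columns of $w_0$ are i.i.d. centered Gaussian vectors whose covariance has norm at most $\|\Sigma_0\|\le C$. The rest of $w^{(l)}$ is a sum with independent signs, to which (S.2) applies with $v\le4$. Hence $\|w^{(l)}\|\le C_1\sqrt L$ except with probability $e^{-cn}$, where $C_1$ depends only on $\gamma$. For $m=0$, no check is needed, and we let $\mathcal A$ be the whole space.

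The right side of (S.10) does not depend on $w$. It therefore applies even though $w^{(l)}$ and $\hat\nu_{i_l}$ are dependent. The $Z_j$ are i.i.d. and independent of the rows $i_l$. For independent $v,v'\sim\bar\nu$, we thus have
$$\mathrm E\iint e^{\omega x^Tx'}d(\hat\nu_i-\bar\nu)(x)\,d(\hat\nu_i-\bar\nu)(x')=\frac{\mathrm E\cosh(\omega|v|^2)-\mathrm E\cosh(\omega v^Tv')}{M_i}\le\frac{\cosh t-1}{M_i}.$$
Given $S$ and the rows, on $\mathcal A$, it follows that
$$\mathrm Eh_l^2\le3t^2e^{2t}/M_{i_l}+Ce^{-cn}.$$

The numbers of signals in the rows are independent Poisson variables with means $\lambda M_i$, where $\lambda=s/|\mathcal S_g|\le Cs/p^2$. Hence
$$\mathrm E\Big(\sum_{l:\,i_l\in I}M_{i_l}^{-1/2}\Big)^2\le\lambda L+\lambda^2L^2p.$$
We now use $\mathsf H(P_I,Q_I)\le\sum_lh_l$ and Minkowski's inequality, and sum over the blocks:
$$\mathrm E\Big\{\mathbf 1_{\mathcal A}\sum_I\mathsf H^2(P_I,Q_I)\Big\}\le Ct^2e^{2t}(y^{-1}+y^{-2})+Cp^4e^{-cn}\le C\delta^2+o(1). \tag{S.13}$$
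For the last inequality, use $t\le\delta y$ when $y\le1$. When $y>1$, use $e^{2t}\le(1+y)^{1/2}$, which holds for $\delta\le1/4$.

**Step 4: combining the blocks.** This step is a form of the Hellinger chain rule (compare Jayram, 2009). Observe $\mathcal R$ first, and then the blocks in decreasing order of their indices. Let $d_I$ be the squared Hellinger distance between the two conditional laws of block $I$, given what has been observed before it. By convexity and (S.13), $\sum_Id_I\to0$ in $P$-probability.

Fix $\varepsilon\in(0,1)$. Let $P'$ follow the conditional laws of $P$ as long as the running sum of the $d_I$, including the current block, is at most $\varepsilon$. Afterwards let it follow those of $Q$. Then
$$\|P-P'\|_{TV}\le P\Big(\sum_Id_I>\varepsilon\Big)\to0.$$

The Hellinger affinity of $P'$ and $Q$ is the expectation of the product of their conditional affinities. The expectation is under the law whose transitions are the normalized geometric means of the two conditional densities. This product is always at least $1-\varepsilon/2$. Hence $\|P'-Q\|_{TV}\le\mathsf H(P',Q)\le\sqrt\varepsilon$. Since $\varepsilon$ is arbitrary, the theorem follows. $\square$

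### S6. Proof of Proposition 1

Take $\ell=\lfloor\min(n^{11/10},\sqrt{np})\rfloor$. Then $\ell/n\to\infty$ and $p/\ell\to\infty$, and in the notation of Section S3,
$$\rho_\ell^2/\rho_*^2\le(n/\ell)^{2m-1}\to0.$$
Choose $K\to\infty$ so slowly that $K\le n^{1/10}$ and $\rho^2:=K\rho_\ell^2=o(\rho_*^2)$.

Use only this window length, with weight $b_h=1$. Regress each target on the single variable $u^T\mathbf X_{I_a}$, where $u$ is the known vector of Lemma S1. Section S1 shows that the resulting test has level $\alpha$.

The proof in Section S3 applies with three changes. First, the $t$-test has $n-1$ degrees of freedom and noncentrality $\kappa_{aj}\chi_n^2$, where $\kappa_{aj}$ is now defined from the ordinary correlation. Second,
$$\kappa_{aj}=\frac{(\bar u^Tc_{aj})^2}{(\bar u^T\mathsf C_{aa}\bar u)\mathsf C_{jj}-(\bar u^Tc_{aj})^2},$$
which has the same expansion as in Step 3. Third, $K\sqrt\ell\le n^{13/20}$, so $\eta^2=O_P(n^{-1/4})$. Both (S.4) and $t\Lambda\to0$ remain valid. Hence the power tends to one. $\square$

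### S7. Proof of Proposition 2

By (S.2), $\|B\|^2=O_P\{(s/p+\log p)\log p\}$. The assumption on $\rho$ then gives $\sqrt n\rho\|B\|=o_P(1)$. It suffices to treat deterministic $B$ with $\sqrt n\rho\|B\|\to0$. In that case $\Delta=\Sigma-\Sigma_0$ satisfies $\|\Delta\|=o(n^{-1/2})$.

Let $e=(i,j)$ range over the out-of-band pairs. For one observation $x$, put $V_{ee'}=\operatorname{cov}(x_ix_j,x_{i'}x_{j'})$. Define $V^0$ in the same way for the corresponding column of $\Gamma\mathbf Z$, and let $V^1$ be the cross-covariance between the two sets of products. By the Gaussian fourth-moment formula, each is a submatrix of $(\mathsf C\otimes\mathsf C)(I+\mathsf P)$. Here $\mathsf P$ is a permutation matrix and $\|\mathsf C-\Sigma_0\|=o(1)$. The three matrices are therefore bounded and within $o(1)$ of one another in operator norm. Since $\|A\circ A'\|\le\|A\|\|A'\|$, the same holds for their entrywise powers of any fixed order.

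Write the Hoeffding decomposition as $\tilde{\mathcal U}_a(\mathbf X)=\sum_{r=0}^a\binom arU_r$. The constant term satisfies
$$|U_0|=\Big|\sum_e\sigma_e^a\Big|\le(2k+2)p\|\Delta\|^a=o(pn^{-a/2}).$$
For $1\le r<a$,
$$\mathrm EU_r^2=\binom nr^{-1}\sum_{e,e'}\sigma_e^{a-r}\sigma_{e'}^{a-r}V_{ee'}^r\le Cn^{-r}p\|\Delta\|^{2(a-r)}=o(pn^{-a}).$$
For the top term,
$$\mathrm E\{U_a-\tilde{\mathcal U}_a(\Gamma\mathbf Z)\}^2=\binom na^{-1}\sum_{e,e'}\{V_{ee'}^a-2(V^1_{ee'})^a+(V^0_{ee'})^a\}=o(p^2n^{-a}).$$
This proves the first assertion.

The null variance is $\binom na^{-1}\sum_{e,e'}(V^0_{ee'})^a\le Cp^2n^{-a}$. If all $\gamma_l\ge0$, every term is nonnegative and $V^0_{ee}\ge1$. This gives the matching lower bound. $\square$
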